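\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ON}{\mathrm{ON}}
\newcommand{\OFF}{\mathrm{OFF}}
\newcommand{\Bell}{\mathcal{T}}
\allowdisplaybreaks

\begin{document}
\title{The Value of a Perfect Forecast for Opportunistic Duty Cycling in Solar Harvesting Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A solar powered sensor node can spend its harvest at once, or store it at a loss in a finite battery and wait for data with a higher Value of Information (VoI). Online schemes for this choice are commonly tested against a clairvoyant scheme that knows all future weather and data. This paper determines how large the advantage of the clairvoyant can be. Let the weather be a Markov chain with $S$ states whose transition law may change arbitrarily from slot to slot, and let the VoI be given by independent concave functions with arbitrary, time-varying laws. We prove that the worst-case ratio of the clairvoyant optimum to the online optimum is exactly $3$, $5$ and $7$ for $S=1,2,3$, and lies between $2S+1$ and $2S+1+2\sqrt{2S-1}$ for every $S$. It is exactly $2S+1$ for every $S$ if the VoI is linear, or if each harvest fills the battery. When weather and data are driven by one stationary chain, the worst long-run ratio is exactly $S+1$. These bounds do not depend on the length of the period, the battery size, the charge efficiency or the mixing time of the weather.
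\end{abstract}

\section{Introduction}
\label{sec:intro}
Energy harvesting can keep a sensor node alive indefinitely, but a small solar panel cannot keep it awake all the time. The node must choose the moments at which to work. Zhang~\cite{zhang} posed this choice as \emph{opportunistic duty cycling}: the harvest is a Markov process, charging the battery wastes energy, and the Value of Information (VoI) of the data varies. Since the optimal scheme is hard to describe, the analysis in~\cite{zhang} uses the best single action as its benchmark. The experiments use an offline scheme that knows the future, and report single-node losses of about $16\%$ to $29\%$. This raises a basic question. How much must \emph{any} online scheme lose against one that knows the future?

For independent and identically distributed (i.i.d.) harvests and a fixed concave utility, the long-run loss is at most a factor of two~\cite{shaviv,arafa}. Three features of a solar node fall outside this theory.

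1) Persistent weather. Clouds last for many slots, and a dark spell can outlast the battery. The mean harvest then says little about what any scheme can earn.

2) Changing statistics. The laws of the harvest and of the VoI vary with the hour and the season.

3) Lossy and finite storage. Stored energy is reduced by the charge efficiency, and saving it is pointless if the battery overflows before it is needed.

We show that the advantage of foresight remains bounded in the presence of all three. It is governed by a single parameter, the number $S$ of weather states.

\textbf{Contributions.}
Let $\rho(S)$ be the largest possible ratio of the expected clairvoyant VoI to the optimal expected online VoI.

1) For every charge efficiency we prove (Theorems~\ref{thm:upper} and~\ref{thm:lower})
\begin{equation}\label{eq:main}
2S+1\;\le\;\rho(S)\;\le\;2S+1+\min\bigl\{(S-3)^+,\;2\sqrt{2S-1}\bigr\}.
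\end{equation}
Thus the exact constant is $3$ for independent harvests and $5$ for two-state (sunny or dark) weather, and $\rho(S)/S\to2$. For linear VoI, and also for harvests that fill the battery, the constant is exactly $2S+1$ for every $S$. We know of no earlier finite bound that depends on $S$ alone.

2) When harvest and data are driven by a stationary Markov chain, as assumed in~\cite{zhang}, the exact long-run constant is $S+1$ (Theorems~\ref{thm:statupper} and~\ref{thm:statlower}).

3) We extend the guarantee to a clairvoyant with a lossless battery, as in the experiments of~\cite{zhang}, and to indivisible actions with different energy costs (Corollaries~\ref{cor:lossless} and~\ref{cor:atomic}).

\textbf{Road map.}
Section~\ref{sec:motivation} gives two motivating examples and Section~\ref{sec:model} states the model. Section~\ref{sec:price} derives a price of energy from the optimal online scheme. The upper bounds are proved in Section~\ref{sec:analysis} and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:conclusion} concludes.

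\section{Preliminary Examples and Motivation}
\label{sec:motivation}
In both examples the battery starts with one unit of energy, which is its capacity, and processing a data item takes one unit.

\subsection{One Random Refill Breaks the Factor Two}
Without harvesting, and with independent values, the classical prophet inequality~\cite{krengel,samuel} bounds the advantage of the clairvoyant by two. Now consider four slots. The first offers VoI $1/2$. In the second, the sun refills the battery with probability $1/2$. The third offers VoI $1$. The fourth offers VoI $1/\delta$ with a small probability $\delta$.

No online scheme earns more than $1$ on average. The clairvoyant takes the first item exactly when a refill is coming, and its mean VoI tends to $\frac14+1+1=\frac94$ as $\delta\to0$. The extra gain comes from knowing when stored energy is about to be replaced for free.

\subsection{Few States Alone Give No Guarantee}
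Suppose there is no harvest, the weather starts in state $1$, and in each slot it moves permanently to state $2$ with probability $1/2$. Slot $t$ offers VoI $2^t$ in state $1$ and nothing in state $2$. An online scheme earns at most $1$, while the clairvoyant earns $(T+1)/2$ in $T$ slots. This is the random-horizon example of~\cite[Example~1]{alijani}.

Here the law of the VoI depends on both the time and the weather, so some restriction is needed. We treat two cases. In the first, all laws vary with time and the data are independent of the weather. In the second, the data may depend on the weather and the laws are stationary.

\section{System Model and Problem Formulation}
\label{sec:model}
\subsection{Node and Energy Model}
A node runs for slots $t=1,\dots,T$. We take the battery capacity as the unit of energy, and the battery starts full: $b_0=1$. In slot $t$ the node observes a weather state $s_t\in\{1,\dots,S\}$, a harvest $e_t\ge0$, and a function $U_t$. Here $U_t(z)$ is the VoI obtained by spending energy $z$ on the data of that slot. It is concave and nondecreasing, with $U_t(0)=0$.

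The node uses $y_t\in[0,e_t]$ of the harvest directly, draws $x_t\in[0,b_{t-1}]$ from the battery, and earns $U_t(x_t+y_t)$. With charge efficiency $\lambda\in(0,1]$,
\begin{equation}\label{eq:battery}
b_t=\min\{1,\;b_{t-1}-x_t+\lambda(e_t-y_t)\}.
\end{equation}
We assume that the harvests and the slopes of the $U_t$ are bounded. The bounds play no role in the results. The word \emph{weather} refers to $s_0$ and the pairs $(s_t,e_t)$. Unless stated otherwise, we assume the following.

\begin{itemize}
\item[(A1)] Given the earlier weather, the law of $(s_t,e_t)$ depends only on $t$ and $s_{t-1}$.
\item[(A2)] The functions $U_1,\dots,U_T$ are independent of each other and of the weather. Their laws may differ.
\end{itemize}
The case $S=1$ is that of independent harvests with arbitrary laws. The \emph{stationary model} replaces (A1) and (A2) by one assumption.
\begin{itemize}
\item[(A3)] Given the whole past, the joint law of $(s_t,e_t,U_t)$ depends only on $s_{t-1}$, and $s_0$ has an invariant law.
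\end{itemize}

\subsection{The Value of a Perfect Forecast}
Let $\ON$ be the largest expected total VoI of a scheme that knows all the laws but sees only the past and the present. Let $\OFF$ be the expected total VoI of the best schedule chosen with knowledge of the entire outcome. For a fixed $\lambda$, put
\[
\rho(S)=\sup\,\OFF/\ON ,
\]
over all $T$ and all instances with $S$ states that satisfy (A1), (A2) and $\ON>0$. We also consider two classes of instances.
\begin{itemize}
\item[(L)] Linear VoI: every $U_t$ is linear on $[0,1]$.
\item[(F)] Full refills: in every slot, $e_t=0$ or $\lambda e_t\ge1$.
\end{itemize}
We write $|X|$ for the Lebesgue measure of $X\subset\mathbb{R}$. Table~\ref{tab:symbols} lists the main symbols.

\begin{table}[h]
\caption{Main symbols}\label{tab:symbols}
\centering
\begin{tabular}{c|l|c|l}
\hline
Symbol & Meaning & Symbol & Meaning\\ \hline
$J_t(b,s)$ & online value after slot $t$ & $\theta$ & level of marginal VoI\\
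$\pi_t(s)$ & price of energy in state $s$ & $d_t(\theta)$ & demand above level $\theta$\\
$P_t$ & price in the actual state & $N(\theta)$ & offline use counted at level $\theta$\\
$H_t$ & highest price in slot $t$ & $W_t$ & window of energy in slot $t$\\
$G_t(p)$ & surplus at price $p$ & $Y(\theta),R(\theta)$ & the two payments for $N(\theta)$\\ \hline
\end{tabular}
\end{table}

\section{Opportunistic Duty Cycling and the Price of Energy}
\label{sec:price}
\subsection{The Optimal Online Scheme}
For a function $F(b,s)$, define
\[
(\Bell_tF)(b,s)=\E\Bigl[\max_{0\le x\le b,\;0\le y\le e_t}\bigl\{U_t(x+y)+F(b',s_t)\bigr\}\Bigm|s_{t-1}=s\Bigr],
\]
where $b'=\min\{1,b-x+\lambda(e_t-y)\}$. Put $J_T=0$ and $J_{t-1}=\Bell_tJ_t$. By dynamic programming, $\ON=\E J_0(1,s_0)$, and an optimal scheme takes the maximizing $(x,y)$ for $F=J_t$ in slot $t$. It draws on the battery while the marginal VoI exceeds the slope of $J_t$, and it stores while the marginal VoI is below $\lambda$ times that slope. This scheme is standard; compare the double thresholds of~\cite{tutuncuoglu}. Our contribution is its guarantee.

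The operator $\Bell_t$ preserves the class of functions that are continuous, concave and nondecreasing in $b$. Let $F$ be in this class, let $q(s)=F(1,s)-F(0,s)$, and define the \emph{surplus} at price $p\ge0$ by
\[
G_t(p)=\max_{0\le x\le1}\{U_t(e_t+x)-px\}.
\]
Then
\begin{align}
F(b,s)&\ge F(0,s)+b\,q(s),\label{eq:chord}\\
(\Bell_tF)(b,s)&\ge\E\bigl[F(\min\{1,b+\lambda e_t\},s_t)\bigm|s_{t-1}=s\bigr],\label{eq:sleep}\\
(\Bell_tF)(1,s)&\ge\E\bigl[F(1,s_t)+G_t(q(s_t))\bigm|s_{t-1}=s\bigr].\label{eq:full}
\end{align}
The first line is concavity. The second takes $x=y=0$. The third takes $y=e_t$ and uses~\eqref{eq:chord} at $b=1-x$.

\subsection{One Price for Each Weather State}
For $\theta\ge0$, let $d_t(\theta)=|\{z\in[0,1]:U_t'(z)>\theta\}|$ be the \emph{demand} above level $\theta$, and let $\bar d_t=\E d_t$. For $0\le x\le1$ and $p\ge0$,
\[
U_t(x)=\int_0^\infty\min\{x,d_t(\theta)\}\,d\theta,\qquad
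U_t^*(p):=\max_{0\le x\le 1}\{U_t(x)-px\}=\int_p^\infty d_t(\theta)\,d\theta .
\]
Put $\varphi_t(p)=p+\E U_t^*(p)$. This function is nondecreasing, with slope $1-\bar d_t$.

Let $q_t(s)=J_t(1,s)-J_t(0,s)$. Define deterministic \emph{prices} by $\pi_T=0$ and
\begin{equation}\label{eq:price}
\pi_{t-1}(s)=\min\Bigl\{q_{t-1}(s),\;\E\bigl[\varphi_t(\pi_t(s_t))\bigm|s_{t-1}=s\bigr]\Bigr\}.
\end{equation}
Write $P_t=\pi_t(s_t)$, $H_t=\max_s\pi_t(s)$ and $\hat H_t=\varphi_t(H_t)$, with $\hat H_{T+1}=0$. By~\eqref{eq:price},
\begin{equation}\label{eq:top}
H_t\le\hat H_{t+1}.
\end{equation}

\begin{lemma}\label{lem:surplus}
$\sum_{t=1}^T\E[\varphi_t(P_t)-P_t]\le\sum_{t=1}^T\E G_t(P_t)\le\ON$.
\end{lemma}
\begin{IEEEproof}
Since $U_t$ is nondecreasing and subadditive, $U_t^*(p)\le G_t(p)\le U_t(e_t)+U_t^*(p)$. The first inequality follows because $U_t$ is independent of $P_t$.

For the second, let $\E_s$ denote expectation given $s_{t-1}=s$, and put $\beta_t(s)=J_{t-1}(0,s)-\E_sJ_t(0,s_t)$. We claim that
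\begin{equation}\label{eq:step}
\E_s[P_t+G_t(P_t)]\le\pi_{t-1}(s)+\beta_t(s).
\end{equation}
Suppose the minimum in~\eqref{eq:price} is its first term. The map $p\mapsto p+G_t(p)$ is nondecreasing and $P_t\le q_t(s_t)$. By~\eqref{eq:full}, the left side of~\eqref{eq:step} is therefore at most $J_{t-1}(1,s)-\E_sJ_t(0,s_t)=q_{t-1}(s)+\beta_t(s)$.

Suppose the minimum is the second term. The left side is then at most $\pi_{t-1}(s)+\E_sU_t(e_t)$. A node with an empty battery may use its whole harvest directly, so $\E_sU_t(e_t)\le\beta_t(s)$. This proves~\eqref{eq:step}.

Summing over $t$ gives $\sum_t\E G_t(P_t)\le\E P_0+\E J_0(0,s_0)\le\E J_0(1,s_0)$.
\end{IEEEproof}

\section{Performance Analysis}
\label{sec:analysis}
The surplus accounts for all the VoI that the clairvoyant collects above the current price. We cover the rest, level by level, with two payments. The first is made when a piece of stored energy sees the weather reach a better rank among the $S$ prices than it has seen before. The second is made when the prices themselves rise past the level. Each costs about $S\cdot\ON$.

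\subsection{Reduction to Levels}
Put $E_t=\lambda(e_1+\dots+e_t)$ and $W_t=(E_t-1,E_t]$. A point $\omega\in W_t$ represents a piece of energy that could be in the battery in slot $t$. Its \emph{life} $L(\omega)=\{t:\omega\in W_t\}$ is a set of consecutive slots.

\begin{lemma}\label{lem:levels}
For each outcome there is an optimal offline schedule with the following properties. For $\theta\ge0$ let
\[
\nu_t(\theta)=\one\{P_t>\theta\}\min\{x_t,d_t(\theta)\},\qquad N(\theta)=\sum_t\nu_t(\theta).
\]
The total VoI is at most $\sum_tG_t(P_t)+\int_0^\infty N(\theta)\,d\theta$, and
\begin{equation}\label{eq:window}
\sum_{t=t'}^{t''}\nu_t(\theta)\le1+E_{t''}-E_{t'}\qquad(t'\le t'').
\end{equation}
\end{lemma}
\begin{IEEEproof}
We may assume that $y_t=e_t$ whenever $x_t>0$, since replacing drawn energy by direct energy does not lower the battery level. Then $b_t+x_t\le1$ and $b_t+x_t\le b_{t-1}+\lambda e_t$. Apply the first inequality at $t'$ and the second at $t'+1,\dots,t''$. This gives~\eqref{eq:window} for $x_t$, and hence for $\nu_t$.

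Let $d_t^e$ be the demand function of $z\mapsto U_t(e_t+z)-U_t(e_t)$. By concavity $d_t^e\le d_t$. Since $G_t(p)=U_t(e_t)+\int_p^\infty d_t^e\,d\theta$,
\[
U_t(x_t+y_t)\le U_t(e_t)+\int_0^\infty\min\{x_t,d_t^e\}\,d\theta\le G_t(P_t)+\int_0^{P_t}\min\{x_t,d_t\}\,d\theta .
\]
Sum over $t$.
\end{IEEEproof}

By Lemmas~\ref{lem:surplus} and~\ref{lem:levels},
\begin{equation}\label{eq:reduce}
\OFF\le\ON+\E\int_0^\infty N(\theta)\,d\theta .
\end{equation}

\subsection{The Two Payments}
An \emph{index} is a sequence $h_t\in[0,S]$ in which $h_t$ is determined by the weather up to slot $t$ and by all of $U_1,\dots,U_T$. Given an index, let
\[
\eta_t(\omega)=\min\bigl(\{S\}\cup\{h_u:u\in L(\omega),\,u\le t\}\bigr),\qquad
Y(\theta)=\int_{\mathbb R}\sum_t\bigl(\eta_{t-1}(\omega)-\eta_t(\omega)\bigr)\one\{P_t>\theta\}\,d\omega .
\]

\begin{lemma}\label{lem:index}
For every index, $\E\int_0^\infty Y(\theta)\,d\theta\le S\cdot\ON$.
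\end{lemma}
\begin{IEEEproof}
Fix a real $j\in[0,S)$ and mark the slots with $h_t\le j$. Consider a virtual battery that stores every harvest and is emptied in each marked slot. Formally, $z_0=1$, $c_t=\min\{1,z_{t-1}+\lambda e_t\}$, and $z_t=c_t\one\{h_t>j\}$. By~\eqref{eq:chord} and $P_t\le q_t(s_t)$,
\[
J_t(z_t,s_t)+\one\{h_t\le j\}\,c_tP_t\le J_t(c_t,s_t).
\]
Conditioning on $U_1,\dots,U_T$ does not change the law of the weather. Hence~\eqref{eq:sleep} gives $\E J_t(c_t,s_t)\le\E J_{t-1}(z_{t-1},s_{t-1})$. Summing over $t$,
\begin{equation}\label{eq:empty}
\E\sum_t\one\{h_t\le j\}\,c_tP_t\le\ON .
\end{equation}

Let $t$ be marked. The points $\omega$ for which $t$ is the first marked slot of $L(\omega)$ form the set $W_t\setminus W_{t'}$, where $t'$ is the preceding marked slot. If there is no such slot, they form $W_t$. In both cases their measure is $c_t$.

Finally, $\eta_{t-1}(\omega)-\eta_t(\omega)$ is the measure of the set of $j\in[0,S)$ for which $t$ is the first marked slot of $L(\omega)$. Integrating~\eqref{eq:empty} over $j$ proves the lemma.
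\end{IEEEproof}

The second payment comes from a queue of future demand that runs backward in time. Let $K\ge1$. A \emph{$K$-ledger} consists of functions $Q_t,R_t:[0,\infty)\to[0,S]$ for $1\le t\le T$, determined by $U_1,\dots,U_T$ alone, with two properties.
\begin{itemize}
\item[(i)] $Q_t$ is nonincreasing, at least $1$ on $[0,H_t)$, and zero on $[H_t,\infty)$.
\item[(ii)] Put $M_t(\theta)=Q_t(\theta)+\one\{H_t\le\theta<\hat H_t\}$ and $M_{T+1}=0$. Then
\begin{equation}\label{eq:ledger}
Q_t(\theta)+R_t(\theta)\le M_{t+1}(\theta)+Kd_t(\theta)\one\{\theta<H_t\}\qquad\text{for }\theta\ge\min_s\pi_t(s).
\end{equation}
\end{itemize}
Thus $Kd_t$ enters the queue and $R_t$ leaves it. The payment of the ledger is $R(\theta)=\sum_tR_t(\theta)\one\{P_t\le\theta\}$.

\begin{lemma}\label{lem:ledger}
For every $K$-ledger, $\E\int_0^\infty R(\theta)\,d\theta\le(S+K-1)\,\ON$.
\end{lemma}
\begin{IEEEproof}
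By (i), $M_t$ is nonincreasing with values in $[0,S]$. So the deterministic function $\Psi_t(p)=\int_p^\infty\E M_t(\theta)\,d\theta$ is nonnegative, convex and $S$-Lipschitz.

For $t<T$ put $\delta_t=\E[\varphi_{t+1}(P_{t+1})\mid s_t]-P_t$. It is nonnegative by~\eqref{eq:price}. Since $P_T=0$, Lemma~\ref{lem:surplus} gives $\sum_{t<T}\E\delta_t\le\ON$. By Jensen's inequality,
\[
\E\bigl[\Psi_{t+1}(\varphi_{t+1}(P_{t+1}))\bigm|s_t\bigr]\ge\Psi_{t+1}(P_t+\delta_t)\ge\Psi_{t+1}(P_t)-S\delta_t .
\]
As $\Psi_{T+1}=0$ and $\Psi_1\ge0$, summation yields
\begin{equation}\label{eq:jensen}
\sum_{t=1}^T\E\bigl[\Psi_{t+1}(P_t)-\Psi_t(\varphi_t(P_t))\bigr]\le S\cdot\ON .
\end{equation}

Now let $p$ be one of the prices $\pi_t(s)$, so that $p\le\varphi_t(p)\le\hat H_t$. The function $M_t-1$ equals $Q_t-1\ge0$ on $[0,H_t)$ and vanishes on $[H_t,\hat H_t)$. Also $\hat H_t-\varphi_t(p)=\int_p^{H_t}(1-\bar d_t)\,d\theta$. Therefore
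\[
\Psi_t(\varphi_t(p))\le\int_p^{H_t}(\E Q_t-1)\,d\theta+\hat H_t-\varphi_t(p)=\int_p^{H_t}(\E Q_t-\bar d_t)\,d\theta .
\]
Combining this with~\eqref{eq:ledger},
\[
\int_p^\infty\E R_t\,d\theta\le\Psi_{t+1}(p)-\Psi_t(\varphi_t(p))+(K-1)\bigl(\varphi_t(p)-p\bigr).
\]
The ledger is independent of the weather, so we may substitute $p=P_t$ and take expectations. Sum over $t$, and apply~\eqref{eq:jensen} and Lemma~\ref{lem:surplus}.
\end{IEEEproof}

It remains to choose an index and a ledger whose payments cover $N(\theta)$. We give two choices.

\subsection{One Queue for Each Rank}
\begin{lemma}\label{lem:ranks}
$\E\int_0^\infty N(\theta)\,d\theta\le\bigl(2S+(S-3)^+\bigr)\ON$.
\end{lemma}
\begin{IEEEproof}
Sort the prices of slot $t$ as $H_t=a_t^0\ge a_t^1\ge\dots\ge a_t^{S-1}$. Let the index $h_t$ be the number of states whose price exceeds $P_t$, so that $P_t=a_t^{h_t}$. Put $m^j_{T+1}=0$ and
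\[
m_t^j(\theta)=
\begin{cases}
\one\{\theta<\hat H_t\},& j=0,\\
\one\{\theta<a_t^j\}\min\{1,\;m_{t+1}^j(\theta)+d_t(\theta)\},& 0<j<S-1,\\
\one\{\theta<a_t^j\},& j=S-1>0.
\end{cases}
\]
Define
\[
Q_t=\one\{\theta<H_t\}+\sum_{j\ge1}m_t^j,\qquad R_t=\sum_{j\ge0}m_{t+1}^j\one\{\theta\ge a_t^j\}.
\]
Then (i) holds and $M_t=\sum_jm_t^j$. We check~\eqref{eq:ledger} term by term. The terms with $j=0$ on its left side add up to $m_{t+1}^0$, by~\eqref{eq:top}. Those with $0<j<S-1$ add up to at most $m_{t+1}^j+d_t\one\{\theta<H_t\}$. Those with $j=S-1>0$ add up to $m_{t+1}^j$ when $\theta\ge a_t^{S-1}$. So this is a $K$-ledger with $K=\max\{1,S-2\}$.

By Lemmas~\ref{lem:index} and~\ref{lem:ledger}, it suffices to show that $N(\theta)\le Y(\theta)+R(\theta)$. Fix $\theta$ and an outcome. Let $r_0=-\infty$ and $r_t=\max\{r_{t-1},E_t-1\}+\nu_t$. By~\eqref{eq:window}, $r_t\le E_t$. Hence the sets $X_t=(r_t-\nu_t,r_t]$ are disjoint, $X_t\subset W_t$, and their total measure is $N(\theta)$.

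Take $\omega\in X_t$, so that $P_t>\theta$. Let $j=\eta_t(\omega)$, and let $\tau\le t$ be the first slot of $L(\omega)$ with $h_\tau=j$. At $\tau$ the value $\eta(\omega)$ drops by at least one. If $P_\tau>\theta$, the point $\omega$ is therefore paid for by $Y(\theta)$.

Otherwise $a_\tau^j=P_\tau\le\theta<P_t\le a_t^j$. Let $u$ be the last slot in $[\tau,t)$ with $a_u^j\le\theta$, and assign $\omega$ to the pair $(j,u)$. Since $h_u\ge j$, we have $P_u\le a_u^j\le\theta$. So $R(\theta)$ contains the term $m_{u+1}^j(\theta)$.

Let $I$ be the maximal run of slots starting at $u+1$ on which $a^j>\theta$. Every point assigned to $(j,u)$ lies in $W_u$ and in some $X_t$ with $t\in I$. The measure of these points is thus at most $\min\{1,\sum_{t\in I}d_t(\theta)\}\le m_{u+1}^j(\theta)$. Summing over the pairs completes the proof.
\end{IEEEproof}

\subsection{One Shared Queue}
The term $(S-3)^+$ arises because one demand enters several queues. A shared queue avoids this, but covers a slightly different quantity:
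\[
Z_K(\theta)=\int_{\mathbb R}\min\Bigl\{1,\;K\sum_{t\in L(\omega)}\one\{P_t>\theta\}\,d_t(\theta)\Bigr\}\,d\omega .
\]

\begin{lemma}\label{lem:shared}
For every $K\ge1$, $\E\int_0^\infty Z_K(\theta)\,d\theta\le(2S+K-1)\,\ON$.
\end{lemma}
\begin{IEEEproof}
Let $A_t(\theta)$ be the number of states $s$ with $\pi_t(s)>\theta$. Working backward from $M_{T+1}=0$, define
\[
D_t=\min\{A_t,M_{t+1}\},\qquad R_t=M_{t+1}-D_t,\qquad Q_t=\min\{A_t,\;M_{t+1}+Kd_t\},
\]
with $M_t$ as in (ii). Property (i) follows by induction, since $M_{t+1}\ge1$ on $[0,\hat H_{t+1})\supset[0,H_t)$. Property (ii) holds because $Q_t\le D_t+Kd_t\one\{\theta<H_t\}$. Take the index $h_t=D_t(P_t)$. It suffices to show that $Z_K(\theta)\le Y(\theta)+R(\theta)$.

Fix an outcome, a level $\theta$, and a point $\omega$ with $L(\omega)=\{t_1,\dots,t_2\}$. Functions without an argument are evaluated at $\theta$ or $\omega$. Put
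\[
C_t=\min\Bigl\{1,\;K\sum_{u=t}^{t_2}\one\{P_u>\theta\}\,d_u\Bigr\},\qquad
\Gamma_t=\sum_{u=t}^{t_2}\Bigl[(\eta_{u-1}-\eta_u)\one\{P_u>\theta\}+R_u\one\{P_u\le\theta\}\Bigr].
\]
We prove by backward induction that
\begin{equation}\label{eq:induct}
C_t\le(M_t-\eta_{t-1})^++\Gamma_t\qquad(t_1\le t\le t_2+1).
\end{equation}
This is trivial for $t=t_2+1$. For $t\le t_2$, note that $\eta_t=\min\{\eta_{t-1},h_t\}$.

\emph{Case $P_t>\theta$.} Here $M_{t+1}\ge M_{t+1}(P_t)\ge h_t\ge\eta_t$. The state $s_t$ is counted in $A_t(\theta)$ but not in $A_t(P_t)$, so $A_t\ge A_t(P_t)+1\ge\eta_t+1$. Hence
\begin{align*}
C_t=\min\{1,Kd_t+C_{t+1}\}&\le\min\{1,\;Kd_t+M_{t+1}-\eta_t\}+\Gamma_{t+1}\\
&\le Q_t-\eta_t+\Gamma_{t+1}\le M_t-\eta_{t-1}+\Gamma_t .
\end{align*}

\emph{Case $P_t\le\theta$.} Here $D_t\le D_t(P_t)=h_t$, so $(D_t-\eta_t)^+=(D_t-\eta_{t-1})^+$. Since $D_t\le M_t$,
\[
C_t=C_{t+1}\le R_t+(D_t-\eta_t)^++\Gamma_{t+1}\le(M_t-\eta_{t-1})^++\Gamma_t .
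\]

This proves~\eqref{eq:induct}. As $\eta_{t_1-1}=S\ge M_{t_1}$, we obtain $C_{t_1}\le\Gamma_{t_1}$. Integrate over $\omega$ and use $|W_t|=1$.
\end{IEEEproof}

\begin{lemma}\label{lem:compare}
For every $K\ge1$, $N(\theta)\le(1+1/K)Z_K(\theta)$. In each of the classes (L) and (F), $N(\theta)\le Z_1(\theta)$.
\end{lemma}
\begin{IEEEproof}
Fix an outcome and omit $\theta$. For a set $\mathcal A$ of slots let $\ell(\mathcal A)=|\bigcup_{t\in\mathcal A}W_t|$. Split $\mathcal A$ into \emph{groups} by cutting between consecutive members whose values of $E$ differ by at least $1$. The windows of different groups are disjoint. The windows of a group with first slot $t'$ and last slot $t''$ cover a length $1+E_{t''}-E_{t'}$. This length is at least $1$, and by~\eqref{eq:window} it is at least $\sum_{t=t'}^{t''}\nu_t$.

In class (L), $d_t\in\{0,1\}$. For $\mathcal A=\{t:P_t>\theta,\ d_t=1\}$ we get $N\le\ell(\mathcal A)=Z_1$.

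In class (F), any two windows are equal or disjoint. By~\eqref{eq:window}, the $\nu_t$ of the slots that share a window add up to at most $1$. Since also $\nu_t\le\one\{P_t>\theta\}d_t$, we get $N\le Z_1$.

In general, $Z_K\ge Z:=\int\min\{1,K\sum_{t\in L(\omega)}\nu_t\}\,d\omega$. If $KN\le1$, then $Z=KN\ge N$. Otherwise we use systematic sampling~\cite{madow}. Lay intervals of lengths $\nu_1,\dots,\nu_T$ in order along $[0,N)$. Place marks at the points $(\xi+i)/K$, $i=0,1,\dots$, that fall in $[0,N)$, where $\xi$ is uniform on $[0,1)$. Let $\mathcal A$ be the set of slots whose interval contains a mark. Each life consists of consecutive slots, so $\E_\xi\ell(\mathcal A)=Z$.

Suppose $\mathcal A$ has $n$ groups, so that $n\le\ell(\mathcal A)$. The stretches of $[0,N)$ from the first to the last mark of each group have total length at most $\ell(\mathcal A)$. The rest consists of $n-1$ gaps of length $1/K$ and two end pieces, each of mean length $1/(2K)$. Taking expectations gives $N\le Z+\E_\xi n/K\le(1+1/K)Z$.
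\end{IEEEproof}

\subsection{The Guarantees}
\begin{theorem}\label{thm:upper}
Under (A1) and (A2), for every $T$ and $\lambda$,
\[
\OFF\le\Bigl(2S+1+\min\bigl\{(S-3)^+,\;2\sqrt{2S-1}\bigr\}\Bigr)\ON .
\]
In each of the classes (L) and (F), $\OFF\le(2S+1)\,\ON$.
\end{theorem}
\begin{IEEEproof}
The bound with $(S-3)^+$ follows from~\eqref{eq:reduce} and Lemma~\ref{lem:ranks}. Lemmas~\ref{lem:shared} and~\ref{lem:compare} give instead the factor
\[
1+\Bigl(1+\frac1K\Bigr)(2S+K-1)=2S+1+K+\frac{2S-1}{K},
\]
and we take $K=\sqrt{2S-1}$. In the classes (L) and (F), use Lemma~\ref{lem:shared} with $K=1$ and $N\le Z_1$.
\end{IEEEproof}

If the battery starts at a level $b_0\in(0,1)$, the bounds hold with an extra factor $1/b_0$, by~\eqref{eq:chord}.

In the stationary model the prices can be held fixed, and the second payment is not needed. We write $\ON_T$ and $\OFF_T$ to show the length of the period.

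\begin{theorem}\label{thm:statupper}
Under (A3), $\limsup_{T\to\infty}\OFF_T/T\le(S+1)\liminf_{T\to\infty}\ON_T/T$.
\end{theorem}
\begin{IEEEproof}
The operator $\Bell=\Bell_t$ no longer depends on $t$. Let $F_0=0$ and $F_i=\Bell F_{i-1}$. Fix $n$, and put $F=\frac1n\sum_{i=0}^{n-1}F_i$ and $g=\ON_n/n$. A maximum of averages is at most the average of the maxima, so
\begin{equation}\label{eq:super}
(\Bell F)(b,s)\le F(b,s)+F_n(1,s)/n .
\end{equation}
By stationarity, $\E F_n(1,s_t)/n=g$ for every $t$.

Use the fixed prices $\pi_t(s)=F(1,s)-F(0,s)$. Then~\eqref{eq:full} and~\eqref{eq:super} give $\E G_t(P_t)\le g$. Lemma~\ref{lem:levels} holds outcome by outcome, for any nonnegative prices.

Take the index of Lemma~\ref{lem:ranks}, which is now a function of $s_t$ alone. In the covering argument of that lemma, $a_t^j$ does not depend on $t$, so the case $P_\tau\le\theta$ cannot occur. Thus $N\le Y$.

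Now repeat the proof of Lemma~\ref{lem:index} with $F$ in place of $J_t$. No conditioning on the data is needed, and by~\eqref{eq:super} each slot adds an error of mean at most $g$. This gives $\E\int Y\,d\theta\le S(Tg+\max F)$. Hence $\limsup_T\OFF_T/T\le(S+1)\ON_n/n$ for every $n$.
\end{IEEEproof}

We return to (A1) and (A2). The offline baseline of~\cite{zhang} loses no energy in charging. Let $\OFF^\circ$ be the clairvoyant optimum with efficiency $1$, while the online node keeps efficiency $\lambda$.

\begin{corollary}\label{cor:lossless}
$\OFF^\circ\le\bigl(S/\lambda+S+1+(S-3)^+\bigr)\ON$.
\end{corollary}
\begin{IEEEproof}
Build the windows from $E_t=e_1+\dots+e_t$, and keep the same prices. In Lemma~\ref{lem:index} the measure that equalled $c_t$ is now at most $c_t/\lambda$, so the bound there becomes $S\cdot\ON/\lambda$. The other steps in~\eqref{eq:reduce} and Lemma~\ref{lem:ranks} are unchanged.
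\end{IEEEproof}

Actions such as sampling and transmitting may also be indivisible. Suppose that each slot offers a random finite menu of actions, each with an energy cost and a VoI, and that the node takes exactly one. Sleeping, with cost and VoI zero, is always available. Let $U_t$ be the least concave nondecreasing majorant of the menu, and assume that it meets the conditions of Section~\ref{sec:model}. Then $\OFF$ is at least the clairvoyant optimum for indivisible actions.

\begin{corollary}\label{cor:atomic}
Suppose that every action costs at most $c<1$, and that in every slot $e_t=0$ or $e_t\ge c$. Then an online scheme with indivisible actions earns at least $(1-\sqrt c)^2\,\OFF/\rho(S)$ in expectation.
\end{corollary}
\begin{IEEEproof}
Let $r=\sqrt c$. Simulate the optimal divisible scheme and multiply its decisions by $1-r$. The result is feasible on a virtual battery of capacity $1-r$, and by concavity it earns at least $(1-r)\ON$. We may assume that it uses the harvest first, and that its consumption $z$ never exceeds the point where $U_t$ becomes constant. The net loss of charge is then $\psi(z)=z$ if $e_t=0$, and $\psi(z)=\lambda(z-e_t)$ otherwise.

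Keep a reserve $\xi$, initially uniform on $[0,r)$. If $z$ is the cost of an action at a vertex of $U_t$, take that action. Otherwise $z$ lies between the costs $z^-<z^+$ of two adjacent vertices. Put $\Delta=\psi(z^+)-\psi(z^-)\le c$ and $\delta=\psi(z)-\psi(z^-)$. Cut $[0,r)$ into cells of length $\Delta$ and one shorter remainder. If $\xi$ lies in a cell, move it cyclically by $\delta$ within that cell, and take $z^+$ if it wraps around and $z^-$ if not. If $\xi$ lies in the remainder, leave it there and take $z^-$.

The new reserve is at most $\xi+\psi(z)-\psi(\text{cost taken})$. By induction, the real level is at least the virtual level plus $\xi$, so every action is feasible. Given all the weather and data, $\xi$ stays uniform. Hence $z^+$ is taken with probability at least $(1-c/r)\delta/\Delta$, and the mean VoI of the slot is at least $(1-c/r)U_t(z)$. The total is at least $(1-\sqrt c)^2\ON$.
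\end{IEEEproof}

\section{Worst-Case Instances}
\label{sec:lower}
The instances of this section use two kinds of slots. In a \emph{data slot} of value $v$, the state does not change, $e_t=0$, and $U_t(z)=v\min\{z,1\}$. In any other slot, $U_t=0$, the state may change, and $e_t\in\{0,1/\lambda\}$. We call a harvest of $1/\lambda$ a \emph{refill}. A \emph{cycle} runs from one refill until just before the next, or until the end. The clairvoyant earns the largest value of each cycle. These instances belong to both (L) and (F).

\subsection{Time-Varying Scenario}
Each weather state will add two to the ratio. The new state is a long dark spell that the weather enters only after many failed attempts. Each attempt is a small copy of the instance with one state fewer.

\begin{theorem}\label{thm:lower}
For every $S\ge1$ and $\lambda\in(0,1]$, there are instances in both (L) and (F), satisfying (A1) and (A2), with $\OFF/\ON$ arbitrarily close to $2S+1$.
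\end{theorem}
\begin{IEEEproof}
A \emph{$k$-block} is a finite sequence of slots on the states $\{1,\dots,k\}$, in which the positions and values of the data slots are deterministic, and which has two properties.
\begin{itemize}
\item[(a)] Its first slot is a refill and moves every state to $1$.
\item[(b)] In each data slot, and given any state that can occur there, the value is at most the probability that the block has no further refill.
\end{itemize}
The \emph{score} of a block is the expected sum, over its cycles, of the largest value in the cycle. We show by induction that the supremum of the scores of $k$-blocks is at least $2k$.

\emph{Step 1: the lift.} For $k\ge2$, take a $(k-1)$-block of score $r$, a small $\varepsilon>0$ and a large $n$. The \emph{lift} consists of $n$ copies of this block with all values multiplied by $\varepsilon$. Each copy is followed by a slot without harvest in which every state below $k$ moves to $k$ with probability $\varepsilon$. In a closing slot, every state below $k$ gets a refill and moves to $k$. Throughout the lift, state $k$ stays put and receives no harvest.

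The lift satisfies (b). Indeed, from state $k$ no refill occurs. From a lower state, the probability of no further refill is at least $\varepsilon$ times that probability for the current copy.

If the lift starts below $k$, the expected number of copies entered below $k$ is $(1-(1-\varepsilon)^n)/\varepsilon$. All cycles of these copies end within the lift, except at most one, which contributes at most $\varepsilon$ to the score of its copy. So the cycles that begin and end within the lift contribute at least
\[
r'=(1-(1-\varepsilon)^n)\,r-\varepsilon
\]
in expectation. This can be made arbitrarily close to $r$. For $k=1$, let the lift be empty and put $r'=0$.

\emph{Step 2: the block.} Take a small $\gamma>0$ and a large $m$, and put $w_i=(1-\gamma)^{m-i}$. The $k$-block has rounds $i=0,\dots,m$, each in three parts.
\begin{enumerate}
\item The weather \emph{wakes} with probability $\gamma$, or with probability $1$ if $i=0$. Waking means a refill and a move to state $1$. Otherwise the weather stays in state $k$ without harvest.
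\item The lift is run with its values multiplied by $w_i$. It ends in state $k$.
\item There is a data slot of value $w_i$.
\end{enumerate}
The probability of no refill after round $i$ is $w_i$, so (a) and (b) hold.

We count three disjoint families of cycles, using $\gamma w_i=w_i-w_{i-1}$. The cycles within the lifts contribute at least $r'(w_0+\gamma\sum_{i\ge1}w_i)=r'$. A cycle ended by waking in round $i\ge1$ contains the value $w_{i-1}$, so these cycles contribute at least $\gamma\sum_{i\ge1}w_{i-1}=(1-\gamma)(1-w_0)$. The last cycle contains the value $1$. The score is therefore at least
\[
r'+(1-\gamma)(1-w_0)+1,
\]
which tends to $r'+2$ as $m\to\infty$ and then $\gamma\to0$. This completes the induction.

\emph{Step 3: the instance.} Take an $S$-block of score $r$. Append one data slot whose value is $1/\delta$ with probability $\delta$ and zero otherwise. Then (A1) and (A2) hold, and $\OFF\ge(1-\delta)r+1$.

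Let $p_t(s)$ be the probability of no refill after slot $t$, given $s_t=s$. For any online scheme, consider
\[
(\text{VoI earned up to slot }t)+1-(1-b_t)\,p_t(s_t).
\]
This is a supermartingale during the block. In a data slot, drawing $x$ earns $vx\le p_t(s_t)x$, by (b). In any other slot nothing is earned, and $1-b_t\ge(1-b_{t-1})\one\{\text{no refill in slot }t\}$. The process starts at $1$. At the end of the block it equals the VoI earned plus $b_t$, and the appended slot yields at most $b_t$ in expectation. Hence $\ON\le1$. Let $\delta\to0$ and $r\to2S$.
\end{IEEEproof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together prove~\eqref{eq:main}, and show that $2S+1$ is exact in each of the classes (L) and (F).

\subsection{Stationary Scenario}
\begin{theorem}\label{thm:statlower}
For every $S\ge1$ and $\lambda\in(0,1]$, the factor $S+1$ in Theorem~\ref{thm:statupper} cannot be reduced.
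\end{theorem}
\begin{IEEEproof}
Fix $\alpha,\varepsilon,\delta\in(0,1)$ and put $v_k=\varepsilon^{S-k}$. From state $k$, the next slot is one of the following.
\begin{itemize}
\item With probability $\alpha$, it is a data slot of value $v_k$. If $k=S$, a prize $(1-\alpha)/(\alpha\delta)$ is added to the value with probability $\delta$.
\item If $k<S$, then with probability $(1-\alpha)\varepsilon$ the state moves to $k+1$, with no harvest and no data.
\item Otherwise there is a refill and no data, and the state moves to $1$.
\end{itemize}
The cycles are i.i.d. with a finite mean length $\mu$.

For any online scheme, the VoI earned so far, plus $b_tv_{s_t}$, minus $v_1$ times the number of refills, is a supermartingale. For $k<S$ this follows from $\alpha v_k+(1-\alpha)\varepsilon v_{k+1}=v_k$. For $k=S$ it follows because the value of a data slot is at least $v_S=1$ and has mean $1/\alpha$. Thus $\limsup_T\ON_T/T\le v_1/\mu$.

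With probability at least $\varepsilon^{k-1}(1-\varepsilon)\alpha$, a cycle has highest state $k$ and contains a data slot in that state. These events are disjoint, and together they contribute at least $S(1-\varepsilon)\alpha v_1$ to the expected largest value. A cycle contains on average $\varepsilon^{S-1}\alpha/(1-\alpha)$ data slots in state $S$. So as $\delta\to0$, the prize adds $\varepsilon^{S-1}=v_1$ in the limit. By the renewal reward theorem,
\[
\lim_{T\to\infty}\OFF_T/T\ge\bigl(S(1-\varepsilon)\alpha+1-o(1)\bigr)v_1/\mu .
\]
Let $\delta\to0$, and then $\varepsilon\to0$ and $\alpha\to1$.
\end{IEEEproof}

\section{Related Work}
\label{sec:related}
\textbf{Energy harvesting and duty cycling.}
Our question and the ingredients of our model come from Zhang~\cite{zhang}. We do not use the theorems of that paper. The closest guarantees are those of Shaviv and \"Ozg\"ur~\cite{shaviv}, and of Arafa, Baknina and Ulukus~\cite{arafa}. For i.i.d. harvests and a fixed concave utility, they show that spending a fixed fraction of the battery earns half the utility of the mean harvest. Block i.i.d. harvests are treated in~\cite{block}, with an additive gap for the logarithmic utility. Tutuncuoglu and Yener~\cite{tutuncuoglu} describe optimal schedules under storage losses. Other methods approach the optimum as the battery grows~\cite{huang,srivastava}. Recent work bounds the additive regret of allocation with replenishment~\cite{chen}, and of storage control against fixed policies~\cite{asgari}.

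Our bounds are multiplicative, hold for every battery size, and allow weather that is persistent and nonstationary. They compare with the clairvoyant optimum directly. This matters because, under long dark spells, the utility of the mean harvest can exceed that optimum by any factor.

\textbf{Prophet inequalities.}
The factor two for one item and independent values is classical~\cite{krengel,samuel}, and the rare prize in our instances is the usual device for showing that it is tight. Alijani \emph{et al.}~\cite{alijani} study items that perish at random times. They obtain constant factors for i.i.d. values and monotone hazard rates, and show that neither assumption can be dropped. Their geometric horizon is essentially the case $S=1$ of Theorem~\ref{thm:statlower}. Kessel \emph{et al.}~\cite{kessel} prove a tight factor two for Poisson supply and demand. For correlated values, the bounds in~\cite{cai,livanos} depend on the strength of the correlation, and the Markov result of~\cite{jiang} compares with the best online policy.

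In our model stored energy also has a random lifetime, with no condition on its hazard rate. A bound survives because energy is lost only when new energy replaces it, and because each slot has only $S$ prices. Lemma~\ref{lem:ledger} is related in spirit to the work of Sonin~\cite{sonin} on barrier crossings by martingales that take boundedly many values at each time, although we use no result from it.

\section{Conclusion}
\label{sec:conclusion}
For a solar node with a lossy, finite battery, a perfect forecast is worth a factor that depends, in the worst case, only on the number of weather states. The factor is $S+1$ in a stationary environment. With time-varying statistics it is $2S+1$ whenever $S\le3$, the VoI is linear, or harvests fill the battery.

Three questions remain. For $S\ge4$, with general concave VoI and partial refills, our bounds differ by at most $2\sqrt{2S-1}$; we expect $2S+1$ to be exact but have not proved it. Our node knows the laws and observes the weather state, so the added cost of learning, or of hidden states, is not covered. Finally, the results concern one node, and multi-hop networks couple several batteries.

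\begin{thebibliography}{99}
\bibitem{zhang} J.~Zhang. Value of information aware opportunistic duty cycling in solar harvesting sensor networks. arXiv:1511.08331, 2015.
\bibitem{shaviv} D.~Shaviv and A.~\"Ozg\"ur. Universally near optimal online power control for energy harvesting nodes. \emph{IEEE J. Sel. Areas Commun.}, 34(12):3620--3631, 2016.
\bibitem{arafa} A.~Arafa, A.~Baknina, and S.~Ulukus. Energy harvesting networks with general utility functions: Near optimal online policies. arXiv:1706.00307, 2017.
\bibitem{krengel} U.~Krengel and L.~Sucheston. On semiamarts, amarts, and processes with finite value. In \emph{Probability on Banach Spaces}, pages 197--266. Dekker, 1978.
\bibitem{samuel} E.~Samuel-Cahn. Comparison of threshold stop rules and maximum for independent nonnegative random variables. \emph{Ann. Probab.}, 12(4):1213--1216, 1984.
\bibitem{alijani} R.~Alijani, S.~Banerjee, S.~Gollapudi, K.~Munagala, and K.~Wang. Predict and match: Prophet inequalities with uncertain supply. arXiv:2001.06779, 2020.
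\bibitem{tutuncuoglu} K.~Tutuncuoglu and A.~Yener. Communicating using an energy harvesting transmitter: Optimum policies under energy storage losses. arXiv:1208.6273, 2012.
\bibitem{madow} W.~G. Madow. On the theory of systematic sampling, II. \emph{Ann. Math. Statist.}, 20(3):333--354, 1949.
\bibitem{block} D.~Shaviv and A.~\"Ozg\"ur. Online power control for block i.i.d. energy harvesting channels. arXiv:1706.08021, 2017.
\bibitem{huang} L.~Huang and M.~J. Neely. Utility optimal scheduling in energy harvesting networks. arXiv:1012.1945, 2010.
\bibitem{srivastava} R.~Srivastava and C.~E. Koksal. Basic performance limits and tradeoffs in energy harvesting sensor nodes with finite data and energy storage. arXiv:1009.0569, 2010.
\bibitem{chen} Y.~Chen, Y.~Zhou, B.~Mo, J.~Ying, Y.~Ruan, and Z.~Ye. Online linear programming with replenishment. arXiv:2601.14629, 2026.
\bibitem{asgari} K.~Asgari and M.~J. Neely. Optimal regret for online storage control via cumulative policies. arXiv:2609.21262, 2026.
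\bibitem{kessel} K.~Kessel, A.~Saberi, A.~Shameli, and D.~Wajc. The stationary prophet inequality problem. arXiv:2107.10516, 2021.
\bibitem{cai} Y.~Cai and A.~Oikonomou. On simple mechanisms for dependent items. arXiv:2106.10814, 2021.
\bibitem{livanos} V.~Livanos, K.~Patton, and S.~Singla. Improved mechanisms and prophet inequalities for graphical dependencies. arXiv:2406.05077, 2024.
\bibitem{jiang} J.~Jiang. Constant approximation for network revenue management with Markovian-correlated customer arrivals. Preprint, 2023.
\bibitem{sonin} I.~M. Sonin. The decomposition-separation theorem for finite nonhomogeneous Markov chains and related problems. In \emph{Markov Processes and Related Topics}, IMS Collections, vol.~4, 2008.
\end{thebibliography}
\end{document}
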